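# How Many Directional Queries Is a Transfer-based Prior Worth under an Arbitrary Norm?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one step of a black-box attack in $\mathbb R^D$. The attacker queries directional derivatives of the loss and holds a transferred perturbation that achieves a fraction $\alpha$ of the white-box first-order gain. Under the $\ell_2$ norm, $q$ queries raise this fraction to order $\alpha+\sqrt{q/D}$. We determine what remains possible under an arbitrary norm.

For every norm and $\log^3D\lesssim q\le D$, an adaptive algorithm attains a fraction $\Omega(\alpha+q/D+D^{-1/2})$ with probability $2/3$. It uses only the signs of the answers, but it is not computationally efficient. Conversely, we construct one norm under which, for all $q$ and $\alpha$, no algorithm guarantees more than $\max\{(1+o(1))\alpha,\ O(q/D+\sqrt{\log D/D})\}$. The worst-case law is therefore $\Theta(\alpha+q/D)$ for $\sqrt{D\log D}\le q\le D$. Without a prior, no norm allows more than $O(q/\sqrt D)$.

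## 1 Introduction

A black-box attacker has two sources of information: a surrogate model and queries to the target. The prior-guided random gradient-free (P-RGF) method of Cheng, Dong, Pang, Su and Zhu [1] combines them by tuning the covariance of the query directions. Its analysis gives an exchange rate between the two sources. If the transfer gradient has cosine $\alpha$ with the true gradient, the method returns the transfer gradient unchanged until the budget $q$ reaches order $\alpha^2D$.

This analysis is Euclidean, whereas an attack is judged in the norm of its threat model. Under a general norm, a good Euclidean estimate of the gradient need not identify a good feasible perturbation. Replacing the unit ball by an ellipsoid can lose a factor $\sqrt D$. It is not evident that even $D/2$ queries secure a constant fraction of the white-box gain.

In this paper, we find the exchange rate in the worst case over all norms, for exact directional derivatives and first-order gain. We prove three results.

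- **A guarantee for every norm (Theorem 1).** For $\log^3D\lesssim q\le D$, a fraction $\Omega(q/D+D^{-1/2})$ of the white-box gain is always attainable. As in P-RGF, the sampling covariance is derived from a prior. Here it is recomputed after every answer.
- **A matching lower bound (Theorem 2).** A single norm shows that the rate $q/D$ is optimal for all $\sqrt{D\log D}\le q\le D$. For $\sqrt{\log D/D}\lesssim\alpha\le1/2$, the first $\Omega(\alpha D)$ queries improve the guarantee of the transfer attack by only a factor $1+o(1)$.
- **A limit for every norm (Theorem 3).** Without a prior, the fraction is always $O(q/\sqrt D)$. For $\log^3D\lesssim q\le\sqrt D$, group-sparsity norms attain this up to logarithms.

In the stated range of $\alpha$, a prior worth $\alpha^2D$ queries under $\ell_2$ is thus worth order $\alpha D$ queries under the hardest norm, and never more.

## 2 Background

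### 2.1 Adversarial setup

Let $f$ be the attack loss, $x$ the input, and $g=\nabla f(x)\neq0$. Let $K\subset\mathbb R^D$ be the unit ball of the norm that constrains perturbations. A step $x+\epsilon w$ with $w\in K$ gains $\epsilon\,g^\top w$ to first order. A white-box step gains $\epsilon\|g\|_*$, where
$$\|g\|_*=\max_{w\in K}g^\top w .$$
We fix a maximizer $w(g)$ for each $g$. It is $g/\|g\|_2$ under $\ell_2$ and $\operatorname{sign}(g)$ under $\ell_\infty$.

### 2.2 Black-box attacks with priors

Ilyas et al. [2] formulate gradient estimation through inner-product queries and introduce time and data priors. Surrogate gradients guide the sampling distribution in [1, 3] and reduce variance in [6]. Projecting $g$ onto the span of the prior and $q$ random directions gives expected squared cosine
$$\alpha^2+(1-\alpha^2)\frac q{D-1};\tag{1}$$
see [4, 5]. These analyses measure the quality of an estimate in the Euclidean norm.

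### 2.3 Linear queries in general normed spaces

Work on sketching [7, 8] and on optimal values [9] estimates the *value* of a norm. Information-based complexity [10] studies the recovery of a vector with additive error. An attacker instead needs a feasible vector with a multiplicative guarantee. For this task, the only bound for all norms that we know has order $D^{-1/2}$, up to logarithms. It follows from John's theorem [11] and a search for large coordinates.

We use several earlier ideas. Our posterior updates are a discrete form of stochastic localization [12, 13], and our covariance is a regularized Lewis position [14]. Using actions that are optimal for a posterior sample comes from Thompson sampling and its analysis for linear rewards [15]. The final search is a variant of adaptive sparse recovery [16]. The hard norm combines Gluskin's random polytopes [17] with soft covering [18]. Heinrich [19] used mixed norms to exhibit gains from adaptivity.

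## 3 Methodology

We first define the performance measure. We then generate candidate perturbations from a prior distribution, select among them, and remove the distributional assumption. Throughout, $D\ge2$, and $c_1,c_2,\dots$ and all implied constants are positive and absolute.

### 3.1 Attack efficiency framework

An algorithm knows $K$. It chooses $u_1,\dots,u_q\in\mathbb R^D$ adaptively and possibly at random, observes each $g^\top u_i$ exactly, and outputs $\hat w\in K$. Its *efficiency* is $g^\top\hat w/\|g\|_*$. Under $\ell_2$, with $\hat w$ a unit vector, this is the cosine similarity. For a linear binary classifier, efficiency $r>0$ means that the attack needs $1/r$ times the minimal perturbation size.

Let $\rho_K(q)$ be the supremum of all $r$ for which some $q$-query algorithm has efficiency at least $r$, with probability at least $2/3$, on every $g\ne0$.

A transfer-based prior is a point $v$ on the boundary of $K$, namely the white-box step of a surrogate. We define $\rho_K(q;v,\alpha)$ in the same way, except that the algorithm knows $v$ and $\alpha$ and is promised that
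$$g^\top v\ge\alpha\|g\|_* .\tag{2}$$
Clearly $\rho_K(q;v,\alpha)\ge\max\{\alpha,\rho_K(q)\}$.

**Theorem 1.** (Proof in Appendix A.4) *For every $K$ and $c_1\log^3D\le q\le D$,*
$$\rho_K(q)\ge c_2\Big(\frac qD+\frac1{\sqrt D}\Big).$$
*The algorithm uses only the signs of the answers.*

The problem is invariant under linear changes of coordinates. By John's theorem [11], we may assume that $K$ lies in the Euclidean unit ball and that some distribution $\nu_0$ on the Euclidean unit vectors in $K$ satisfies
$$\mathbb E_{\nu_0}[ww^\top]=\mathbf I/D.\tag{3}$$
Every $g$ in $S=\{g:\|g\|_*=1\}$ then has $1\le\|g\|_2\le\sqrt D$. Signs are invariant under positive scaling, so it suffices to treat $g\in S$.

### 3.2 Prior-guided sampling under an arbitrary norm

Suppose for now that the gradient is drawn from a known, finitely supported distribution $\mu$ on $S$. We choose a positive definite sampling covariance $\mathbf C$ satisfying
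$$\frac1D\mathbf C^{-1}=\mathbb E_\mu\Big[\frac{gg^\top}{\sqrt{g^\top\mathbf Cg}}\Big]+\frac{\mathbf I}{100D}.\tag{4}$$
For a query $u\sim\mathcal N(0,\mathbf C)$, define
$$\psi(g)=\tfrac12\big(\operatorname{sign}(u^\top g)-\mathbb E_{g'\sim\mu}\operatorname{sign}(u^\top g')\big).\tag{5}$$
Since $|\psi|\le1$ and $\mathbb E_\mu\psi=0$, both $(1+\psi)\mu$ and $(1-\psi)\mu$ are probability distributions.

We measure progress by how well the white-box step for one sample transfers to another. For independent $g,g'\sim\mu$, put
$$\Phi(\mu)=\mathbb E\operatorname{clip}_\tau\big(g^\top w(g')\big),\qquad R(g,g')=\big(|g^\top w(g')|-\tau\big)_+,$$
where $\operatorname{clip}_\tau$ truncates to $[-\tau,\tau]$.

**Lemma 1.** (Proof in Appendix A.1) *Eq. (4) has a solution with $\mathbf I/(4D^3)\preceq\mathbf C\preceq100\,\mathbf I$. If $0<\tau\le1/50$ and $b$ is a uniform sign independent of $u$, then*
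$$\mathbb E_{u,b}\,\Phi\big((1+b\psi)\mu\big)-\Phi(\mu)\ge\frac1{2\pi}\Big(\frac1{2D}-\mathbb ER^2\Big).$$

Thus a query increases $\Phi$ by order $1/D$ unless the sampled steps already have substantial gain above $\tau$. Since $|\Phi|\le\tau$, this increase can continue for only $O(\tau D)$ queries. Algorithm 1 also sets aside gradients for which good candidates have been found. This gives a guarantee with constant probability, rather than only in expectation.

> **Algorithm 1** Candidate generation
>
> **Input:** A prior $\mu_1$ on $S$; an integer $1\le T\le D$; sign queries to the true gradient $G$.
>
> Set $\tau=T/(160D)$ and $H\equiv0$. For $i=1,\dots,T$:
>
> 1. Record the law $\nu_i$ of $w(g')$ for $g'\sim\mu_i$.
> 2. Add $\Delta_i(g)=\mathbb E_{w\sim\nu_i}(|g^\top w|-\tau)_+^2$ to $H(g)$. Call $g$ *covered* if $H(g)>\tau$.
> 3. Let $p_i$ be the $\mu_i$-mass of the covered points. If $p_i>1/2$, leave the loop. Otherwise let $\mu_i'$ be $\mu_i$ conditioned on not being covered.
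> 4. Compute $\mathbf C$ for $\mu_i'$, draw $u\sim\mathcal N(0,\mathbf C)$, and define $\psi$ by Eq. (5) for $\mu_i'$.
> 5. Query $\operatorname{sign}(u^\top G)$ and draw $b=\pm1$ with probabilities $(1\pm\psi(G))/2$.
> 6. Set $\mu_{i+1}=(1+b\psi)\mu_i'$.
>
> **Output:** The average $\nu$ of the recorded distributions.

**Lemma 2.** (Proof in Appendix A.2) *If $\mu_1$ is finitely supported and $G\sim\mu_1$, then with probability at least $1/4$,*
$$\mathbb E_{w\sim\nu}\big(|G^\top w|-\tau\big)_+^2>\frac1{160D}.\tag{6}$$

### 3.3 Selecting a candidate

Good candidates may have mass only of order $1/D$ under $\nu$, so testing samples individually is too expensive. We test sums of samples instead.

**Lemma 3.** (Proof in Appendix A.3) *Let $\nu$ be a known distribution on $K$. Let $\tau\in(0,1)$, $n\ge1$ and $J=1+\log_2(1/\tau)$. There is a procedure using $O(nJ^3)$ sign queries with the following guarantee. If $g\in S$ and $X=g^\top w$, $w\sim\nu$, satisfy*
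$$\mathbb E\big[X^2\mathbf 1\{|X|>\tau\}\big]\ge\tau^2/n,$$
*then its output satisfies $g^\top\hat w>\tau$ with probability at least $1/2$. Up to sign, the output is one of $O(nJ/\tau^2)$ independent samples from $\nu$.*

### 3.4 Removing the distributional assumption

Lemma 2 holds for every finitely supported prior. A minimax argument then gives a random choice of prior for which Algorithm 1 succeeds with constant probability on each fixed gradient. Combining this with Lemma 3 proves Theorem 1.

**Remark.** Minimax on a finite net is not enough by itself, because one exact real answer can identify any point of a finite set. We extend the guarantee from the net to all of $S$ using the bound on the condition number of $\mathbf C$. The net has exponential size, so the resulting algorithm is efficient only in its number of queries.

## 4 Lower bounds

The lower bounds in this section allow exact real answers, adaptivity, randomization and unlimited computation. For a linear loss, a loss value at any point is one linear query. They therefore also apply to iterative score-based attacks on linear losses.

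### 4.1 The hardest norm

**Theorem 2.** (Proof in Appendix A.5) *Let $\delta=\sqrt{\log D/D}$. For every $D$ there are $K$ and $v$ such that, simultaneously for all $q\ge1$ and $\alpha\in[0,1]$,*
$$\rho_K(q;v,\alpha)\le\max\Big\{(1+c_3\delta)\,\alpha,\ \ c_3\Big(\frac qD+\delta\Big)\Big\}.$$

Together with Theorem 1, this gives, for large $D$,
$$\inf_{K,v}\rho_K(q;v,\alpha)=\Theta\Big(\alpha+\frac qD\Big)\qquad\text{when }\sqrt{D\log D}\le q\le D.$$

**Remark.** Let $D$ be large and $c_3\delta\le\alpha\le1/2$, and consider doubling the efficiency from $\alpha$ to $2\alpha$. Under $\ell_2$, the estimator behind Eq. (1) needs $O(\alpha^2D)$ queries. Under every norm, $O(\alpha D)$ queries suffice: use Theorem 1, or read all of $g$ if the required budget exceeds $D$. Under the norm of Theorem 2, $\Omega(\alpha D)$ queries are necessary. For that norm, returning the transferred step unchanged is asymptotically optimal until $q$ has order $\alpha D$.

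### 4.2 The easiest norms

**Theorem 3.** (Proof in Appendix A.6)

*(i) For every $K$ and $q\ge1$, $\rho_K(q)\le64q/\sqrt D$.*

*(ii) If $c_4\log^3D\le q\le\sqrt D$, there is a norm, given by a sum of Euclidean norms of coordinate blocks, with $\rho_K(q)\ge c_5\,q/(\sqrt D\log^2D)$.*

The Euclidean rate $\sqrt{q/D}$ thus lies between the two extremes $q/D$ and $q/\sqrt D$.

## 5 Conclusion

For first-order attacks with exact directional queries, the best efficiency that can be guaranteed under all norms is $\Theta(\alpha+q/D)$ when $\sqrt{D\log D}\le q\le D$. For $c_1\log^3D\le q<\sqrt{D\log D}$, our bounds differ by at most a factor $O(\sqrt{\log D})$. We do not know whether the rate $q/D$ is attainable in polynomial time or with non-adaptive queries. Our hard norm is random, and an explicit example would also be of interest.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**The covariance.** Write $s(g)=\sqrt{g^\top\mathbf Cg}$ and $\eta=1/(100D)$. The smooth function
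$$\mathbf C\mapsto\mathbb E s+\frac\eta2\operatorname{Tr}\mathbf C-\frac1{2D}\log\det\mathbf C$$
has compact sublevel sets in the positive definite cone. It therefore has a minimizer, and its stationarity condition is Eq. (4).

Eq. (4) gives $\mathbf C\preceq100\,\mathbf I$. Since $\|g\|_2\le\sqrt D$, the smallest eigenvalue $\lambda$ of $\mathbf C$ satisfies $1/(D\lambda)\le\sqrt{D/\lambda}+\eta$. Hence $1/D\le\sqrt{D\lambda}+\eta\lambda\le2\sqrt{D\lambda}$, so $\lambda\ge1/(4D^3)$.

Multiplying Eq. (4) by $\mathbf C$ and taking traces gives $\mathbb Es\le1$. Thus $W:=\mathbb E[1/s]\ge1$.

**Three estimates.** Define the unit vector $e(g)=\mathbf C^{1/2}g/s(g)$ and put $\kappa=e(g)^\top e(g')$. Primes denote evaluation at $g'$. By Eq. (4), $\mathbb E[s\,ee^\top]\preceq\mathbf I/D$.

First, symmetry and the inequality $2\le s/s'+s'/s$ give
$$\mathbb E\kappa^2\le\mathbb E[\kappa^2s/s']\le W/D.\tag{7}$$

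Second, let $|\phi|\le1$ and let $a$ be a unit vector. By Cauchy–Schwarz,
$$(\mathbb E[\phi\,a^\top e])^2\le\mathbb E[1/s]\;\mathbb E[s(a^\top e)^2]\le W/D.$$
So both $\mathbb E[\phi e]$ and $\mathbb Ee$ have norm at most $\sqrt{W/D}$, and
$$|\mathbb E[\kappa\,\phi(g)]|\le W/D.\tag{8}$$

Third, we average over $g$ using Eq. (4). Since $g'^\top w(g')=1$, $\|w(g')\|_2\le1$ and $\|\mathbf Cg'\|_2\le10s'$,
$$\mathbb E[\kappa\,g^\top w(g')]=\mathbb E\,\frac{w(g')^\top(\mathbf I/D-\eta\mathbf C)g'}{s'}\ge\frac WD-10\eta\ge\frac{0.9\,W}D.\tag{9}$$

**The increase of $\Phi$.** Let $F(g,g')=\operatorname{clip}_\tau(g^\top w(g'))$ and
$$F^\circ=F-\mathbb E_gF-\mathbb E_{g'}F+\mathbb EF.$$
Averaged over $b$, the increase equals
$$\mathbb E[\psi(g)\psi(g')F]=\tfrac14\,\mathbb E[\operatorname{sign}(u^\top g)\operatorname{sign}(u^\top g')F^\circ].$$
The Gaussian sign identity $\mathbb E_u[\operatorname{sign}(u^\top g)\operatorname{sign}(u^\top g')]=\frac2\pi\arcsin\kappa$ turns this into $\frac1{2\pi}\mathbb E[F^\circ\arcsin\kappa]$.

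We compare $\mathbb E[F^\circ\arcsin\kappa]$ with the left side of Eq. (9) in three steps.

- Replacing $\arcsin\kappa$ by $\kappa$ costs at most $4\tau W/D$. This uses $|\arcsin\kappa-\kappa|\le\kappa^2$, $|F^\circ|\le4\tau$ and Eq. (7).
- Replacing $F^\circ$ by $F$ costs at most $3\tau W/D$, by Eq. (8).
- Removing the clipping costs at most $\mathbb E[|\kappa|R]\le W/(4D)+\mathbb ER^2$, by Eq. (7).

Therefore
$$\mathbb E[F^\circ\arcsin\kappa]\ge(0.65-7\tau)\frac WD-\mathbb ER^2\ge\frac1{2D}-\mathbb ER^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

The *history* consists of the earlier pairs $(u,b)$, and it determines the state of the algorithm. Call round $i$ *active* if it is reached and $G$ was not covered earlier. Call it *complete* if, in addition, $G$ is not covered in that round and the loop is not left at step 3. The complete rounds are $1,\dots,N$ for some random $0\le N\le T$.

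Given the history and that round $i$ is active, $G$ has law $\mu_i$. This follows by induction. If the round is complete, the law becomes $\mu_i'$. The query $u$ is conditionally independent of $G$. Given $u$, the sign $b$ is uniform because $\mathbb E_{\mu_i'}\psi=0$. Bayes' rule then gives the law $(1+b\psi)\mu_i'$.

Let $p$ be the probability that $G$ is ever covered. Then $\mathbb E\sum_{i\text{ active}}p_i=p\le1$. We bound the two changes of $\Phi$ in a complete round.

Conditioning changes the law of the pair $(g,g')$ by at most $2p_i$ in total variation. Hence $\Phi(\mu_i')\ge\Phi(\mu_i)-4\tau p_i$.

Since $\mu_i'\le2\mu_i$, Lemma 1 shows that the query increases $\Phi$, in conditional expectation, by at least
$$\frac1{2\pi}\Big(\frac1{2D}-2\,\mathbb E_{G\sim\mu_i'}\Delta_i(G)\Big).$$

Finally, $\sum_{i\le N}\Delta_i(G)\le\tau$, because $G$ is not covered in a complete round. Summing over the complete rounds gives
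$$2\tau\ge\mathbb E[\Phi(\mu_{N+1})-\Phi(\mu_1)]\ge\frac1{2\pi}\Big(\frac{\mathbb EN}{2D}-2\tau\Big)-4\tau .$$
Thus $\mathbb EN\le(24\pi+4)D\tau\le T/2$, and $\Pr(N<T)\ge1/2$.

If $N<T$, either $G$ is covered, or the loop is left in an active round with $G$ uncovered. The loop is left only when $p_i>1/2$, so the second event has probability at most $p$. Hence $p\ge1/4$.

When $G$ is covered, the recorded values $\Delta_i(G)$ sum to more than $\tau$. There are at most $T$ of them, so their average exceeds $\tau/T=1/(160D)$. ∎

### A.3 Proof of Lemma 3

Multiply each sample by an independent uniform sign, so that $X$ is symmetric. There are at most $J$ thresholds $\lambda=2^j\tau<1$ with $j\ge0$. For the analysis, choose one that maximizes $\lambda^2\Pr(|X|>\lambda)$, and put $\beta=\Pr(|X|>\lambda)$. A dyadic decomposition gives
$$\tau^2/n\le\mathbb E[X^2\mathbf 1\{|X|>\tau\}]\le4J\lambda^2\beta .$$
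With $B=8nJ$, it follows that $\mathbb EX^2\le B\lambda^2\beta$ and $\beta\ge2\tau^2/B$.

A *tournament* takes $m$ samples, where $m$ is a power of two. It splits them into halves, keeps the half whose sum has the larger absolute inner product with $g$, and repeats until one sample remains. Comparing $|a|$ with $|a'|$ needs only the signs of $a+a'$ and $a-a'$.

Suppose that $m=1$ or $mB\beta\le1/25$. Condition on the sample in a fixed position having $|X|>\lambda$. Its possible opponents are disjoint groups of sizes $m/2,m/4,\dots,1$. Let $Y_1,Y_2,\dots$ be their sums of $X$-values. By the triangle inequality, the sample wins if $\sum_j|Y_j|\le\lambda$. For $m>1$,
$$\mathbb E\sum_j|Y_j|\le\sqrt{m\,\mathbb EX^2}\,\sum_{j\ge1}2^{-j/2}\le\lambda/2 .$$
So the sample wins with conditional probability at least $1/2$. Wins by different positions are disjoint events. Hence the winner has $|X|>\lambda$ with probability at least $m\beta/2$.

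Take the largest power of two $m\le\max\{1,1/(25B\beta)\}$. Then $m\le\tau^{-2}$ and $m\beta/2\ge1/(100B)$.

The procedure runs $\lceil100B\rceil$ independent tournaments for every power of two up to $\tau^{-2}$. It returns the best winner, with the appropriate sign. It succeeds with probability at least $1-e^{-1}$, using $O(BJ^2)$ queries and $O(B/\tau^2)$ samples. ∎

### A.4 Proof of Theorem 1

**Minimax on a net.** Fix $1\le T\le D$ and a finite Euclidean $\varepsilon$-net $S_\varepsilon\subset S$. For a prior $\mu$ on $S_\varepsilon$, let $P^\mu(g)$ be the probability of Eq. (6) when Algorithm 1 starts from $\mu$ and the true gradient is $g$. This is defined even when $\mu(g)=0$. Lemma 2 gives $\sum_g\mu(g)P^\mu(g)\ge1/4$.

The convex hull of the vectors $P^\mu\in\mathbb R^{S_\varepsilon}$ contains a vector whose coordinates all exceed $1/5$. Otherwise, separating the hull from that open orthant would give a probability vector $\mu$ with $\sum_g\mu(g)P(g)\le1/5$ throughout the hull, a contradiction. So some random choice of prior achieves Eq. (6) with probability above $1/5$ at every net point.

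**Extension to $S$.** Couple the runs on $g\in S$ and on a nearest net point $\tilde g$. While they agree, the next signs differ with probability $\angle(\mathbf C^{1/2}g,\mathbf C^{1/2}\tilde g)/\pi$. By Lemma 1, this is $O(D^{3/2}\varepsilon)$, uniformly over all priors. Also, for fixed $\nu$, the square root of the left side of Eq. (6) is 1-Lipschitz in the gradient. Taking $\varepsilon$ small enough, we obtain for every $g\in S$
$$\Pr\Big[\mathbb E_{w\sim\nu}(|g^\top w|-\tau)_+^2\ge\frac1{200D}\Big]\ge\frac16 .$$

**Selection.** Apply Lemma 3 with $n=1+200D\tau^2=1+\frac54\tau T$. Since $\tau J^3=O(1)$ and $J=O(\log D)$, the total cost is $O(T+\log^3D)$. The output has efficiency above $\tau$ with probability at least $1/12$. Keeping the best of 14 independent runs raises this probability above $2/3$. Choosing $T$ as a small constant multiple of $q$ gives efficiency $\Omega(q/D)$.

For the other term, use $\nu_0$ from Eq. (3). Then $\mathbb EX^2=\|g\|_2^2/D\ge1/D$, so Lemma 3 applies with $\tau^2=1/(2D)$ and $n=1$. Two runs give efficiency $(2D)^{-1/2}$ with probability $3/4$, using $O(\log^3D)$ queries. The better of the two guarantees proves the theorem. ∎

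### A.5 Proof of Theorem 2

By increasing $c_3$, we may assume that $D$ is large. Put $d=D-1$. In this proof we take $\delta=\sqrt{\log d/d}$, which affects only constants.

**The norm.** A *level* is a power of two in $[d\delta,\ d/1600]$. For each level $\ell$, let $\mathcal Z_\ell$ consist of $M_\ell=\lceil e^{20\ell}\rceil\le e^{21\ell}$ standard Gaussian vectors in $\mathbb R^d$, all drawn independently. Define
$$\|h\|_{\mathcal Z}=\max_\ell\max_{z\in\mathcal Z_\ell}\frac{|z^\top h|}{d\sqrt\ell},\qquad\|(\gamma,h)\|_*=\max\{|\gamma|,\|h\|_{\mathcal Z}\}.$$
Thus $K$ is the convex hull of the points $\pm(1,0)$ and $\pm(0,z/(d\sqrt\ell))$ for $z\in\mathcal Z_\ell$. We set $v=(1,0)$.

For a level $k$, let $P_k$ be the law of $h=z+\xi$, where $z$ is uniform in $\mathcal Z_k$ and $\xi\sim\mathcal N(0,\mathbf I)$ is independent. Let $\mathcal U_k$ be the set of $k\times d$ matrices with orthonormal rows.

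**Step 1: fixing the vectors.** With probability tending to one, the following hold for all levels $k$ and $\ell$.

(a) Every $z\in\mathcal Z_\ell$ has $\|z\|_2^2\le2d$.

(b) With $P_k$-probability at least $1-1/d$, we have $\big|\sqrt k\,\|h\|_{\mathcal Z}-1\big|\le c_6\delta$.

(c) For every $U\in\mathcal U_k$, fewer than $d$ vectors $z\in\mathcal Z_\ell$ satisfy $\|Uz\|_2^2>100(k+\ell)$.

(d) For every $U\in\mathcal U_k$ and every $y\in\mathbb R^k$ with $\|y\|_2^2\le16k$,
$$\frac1{M_k}\sum_{z\in\mathcal Z_k}e^{-\|y-Uz\|_2^2/2}\ge(1-e^{-2k})\,2^{-k/2}e^{-\|y\|_2^2/4}.$$

There are $O(\log d)$ levels, so the failure probabilities below can be summed over them.

*Proof of (a).* Each vector fails with probability at most $e^{-d/8}$, and $M_\ell\le e^{21d/1600}$.

*Proof of (b).* First average over the vectors as well as over $P_k$. Except with probability $O(d^{-3})$, the chosen vector satisfies $|z^\top h/d-1|\le c_6\delta$, and $\|h\|_2^2\le4d$.

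Every other vector $z'\in\mathcal Z_\ell$ is independent of $h$. Given such an $h$, it has $|z'^\top h|>20\sqrt{d\ell}$ with probability at most $2e^{-50\ell}$. By a union bound, the other vectors contribute at most $20/\sqrt d\le1/(2\sqrt k)$ to the maximum, again except with probability $O(d^{-3})$. Markov's inequality over the choice of vectors shows that (b) fails with probability $O(d^{-2})$.

*Proof of (c).* Let $Z$ be a standard Gaussian $d\times d$ matrix. The function $\sup_{U\in\mathcal U_k}\|UZ\|_F$ is 1-Lipschitz in $Z$, and its mean is at most $\sqrt k\,\mathbb E\|Z\|_{\mathrm{op}}\le2\sqrt{kd}$. By Gaussian concentration, except with probability $e^{-42\ell d}$,
$$\sup_U\|UZ\|_F^2\le\big(2\sqrt{kd}+2\sqrt{21\ell d}\big)^2\le88\,d(k+\ell).$$
Now take a union bound over the at most $e^{21\ell d}$ choices of $d$ distinct columns from $\mathcal Z_\ell$.

*Proof of (d).* For fixed $(U,y)$, the summands are independent and lie in $[0,1]$. Their mean is $2^{-k/2}e^{-\|y\|_2^2/4}\ge e^{-5k}$. By Hoeffding's inequality, their average falls below the mean by more than $e^{-7k}/2$ with probability at most $\exp(-e^{6k}/2)$.

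The pairs $(U,y)$ have an $e^{-8k}$-net of size $\exp(O(d^3))$. Since $k\ge\sqrt d$, a union bound covers this net. Under (a), the average and its mean are $O(\sqrt d)$-Lipschitz in $(U,y)$. The deficit is therefore at most $e^{-7k}$ everywhere, which gives (d).

From now on, fix vectors satisfying (a)–(d). They do not depend on $q$ or $\alpha$.

**Step 2: the answers are nearly Gaussian.** If $q+1>d/3200$, the theorem is trivial for large $c_3$. Otherwise let $k$ be the smallest level with $k\ge q+1$, so that $k\le2\max\{q+1,d\delta\}$. Draw
$$g=(\gamma,h),\qquad\gamma=\alpha(1+c_6\delta)/\sqrt k,\qquad h\sim P_k.$$
On the event in (b), the promise (2) holds and $\|g\|_*\ge(1-c_6\delta)/\sqrt k$.

Fix the random seed of the algorithm. Since $\gamma$ is a constant, every query reduces to a query about $h$. Append the last $d$ coordinates of the output as one more query. After orthonormalizing and padding, there are exactly $k$ orthonormal queries $u_1,\dots,u_k$. Each $u_i$ is determined by the earlier answers $y_1,\dots,y_{i-1}$.

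Let $U=U(y)$ have these queries as rows. The last $d$ coordinates of $\hat w$ lie in their span, so
$$g^\top\hat w=(\gamma,U^\top y)^\top\hat w\le\max\{\gamma,\|U^\top y\|_{\mathcal Z}\}.\tag{10}$$

Given $z$ and the earlier answers, $y_i\sim\mathcal N(u_i^\top z,1)$. Hence, under $P_k$, the density of $y$ is $(2\pi)^{-k/2}$ times the left side of (d), evaluated at $U(y)$.

Let $P_0$ be the law under which the $y_i$ are independent $\mathcal N(0,2)$ variables. The chi-square tail bound gives $P_0(\|y\|_2^2>16k)\le e^{-2k}$. By (d), the two laws of $y$ differ by at most $2e^{-2k}$ in total variation.

**Step 3: Gaussian answers yield little gain.** We work under $P_0$. Suppose each coefficient $a_i$ is determined by $y_1,\dots,y_{i-1}$, and $\sum_ia_i^2\le V$. The exponential martingale gives
$$P_0\Big(\Big|\sum_ia_iy_i\Big|>t\Big)\le2e^{-t^2/(4V)}.\tag{11}$$

For $z\in\mathcal Z_\ell$, define its *crossing time* as the first $i$ with $\sum_{j\le i}(u_j^\top z)^2>100(k+\ell)$. Split
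$$z^\top U^\top y=\sum_i(u_i^\top z)\,y_i$$
into an early part, strictly before the crossing time, and a late part. If there is no crossing, the late part is zero. Whether term $i$ is early is determined before $y_i$ is drawn.

*Early parts.* If $\ell\ge k$ and $\|y\|_2^2\le16k$, Cauchy–Schwarz bounds every early part in absolute value by $\sqrt{3200k\ell}\le200\sqrt{k\ell}$. If $\ell<k$, apply Eq. (11) with $V=200k$. A given early part exceeds $200\sqrt{k\ell}$ in absolute value with probability at most $2e^{-50\ell}$, and a union bound covers $\mathcal Z_\ell$.

*Late parts.* By (c), fewer than $d$ vectors of $\mathcal Z_\ell$ ever cross. List them in order of crossing, with a fixed rule for ties. For each $j<d$, consider the late part of the $j$-th listed vector, taken as zero if there is none. Its coefficient at time $i$ is determined before $y_i$ is drawn. By (a), the squares of its coefficients sum to at most $2d$.

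By Eq. (11), this late part exceeds $5d\delta$ in absolute value with probability at most $2d^{-25/8}$. We take a union bound over $j$ and $\ell$. Both $k$ and $\ell$ are at least $d\delta$, so $5d\delta\le5\sqrt{k\ell}$.

Combining the two parts, with probability $1-O(1/d)$,
$$\|U^\top y\|_{\mathcal Z}\le205\sqrt k/d .$$
This event depends only on $y$. By Step 2, it also has probability $1-O(1/d)$ under $P_k$.

**Step 4: conclusion.** By (b) and Eq. (10), with probability $1-O(1/d)$ the promise holds and the efficiency is at most
$$\frac{\max\{\alpha(1+c_6\delta),\ 205k/d\}}{1-c_6\delta}.$$
Now average over the seed. Some fixed $g$ satisfying the promise has efficiency at most this value with probability $1-O(1/d)>1/3$. Since $k/d=O(q/D+\delta)$, the theorem follows. ∎

### A.6 Proof of Theorem 3

**(i)** Use the coordinates of Eq. (3). Put $k=q+1$ and $\sigma=\frac15\sqrt{D/k}$. If $\sigma<3$, then $64q/\sqrt D\ge32\sqrt{k/D}>1$, and there is nothing to prove.

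Otherwise draw $g=\sigma w+\xi$, with $w\sim\nu_0$ and $\xi\sim\mathcal N(0,\mathbf I)$ independent. As in Appendix A.5, fix the seed and pass to $k$ orthonormal queries $U$ whose span contains the output. Their answers $y$ satisfy $g^\top\hat w\le\|y\|_2$.

Let $Q_w$ be the law of $y$ given $w$, and let $Q_0$ be its law when $g=\xi$. The chain rule and Eq. (3) give
$$\mathbb E_w\operatorname{KL}(Q_0\,\|\,Q_w)=\frac{\sigma^2}2\,\mathbb E_{Q_0}\mathbb E_w\|Uw\|_2^2=\frac{\sigma^2k}{2D}=\frac1{50}.$$
By convexity and Pinsker's inequality, the law of $y$ is within $0.1$ of $Q_0$ in total variation. Markov's inequality under $Q_0$ then shows that $\|y\|_2^2\le10k$ with probability at least $0.8$.

Also, $\|g\|_*\ge\sigma+w^\top\xi\ge\sigma/2$ with probability at least $0.9$. So with probability at least $0.7$, the efficiency is at most
$$\frac{2\sqrt{10k}}\sigma\le\frac{64q}{\sqrt D}.$$
Averaging over the seed proves (i).

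**(ii)** Let $t=\lfloor q/2\rfloor$, and partition the coordinates into at most $2D/t$ blocks of size at most $t$. Take the norm to be the sum of the Euclidean norms of the blocks. Then $\|g\|_*$ is the largest block norm, which we normalize to one.

Let $\nu$ choose a uniform block and fill it with independent uniform entries $\pm t^{-1/2}$. Let $n\ge1$ be a sufficiently small constant multiple of $q/\log^3D$, and set $\tau^2=n/(4D)$. Since $q\le\sqrt D$, we have $\tau^2\le1/(2t)$. The largest block alone gives
$$\mathbb E[X^2\mathbf 1\{|X|>\tau\}]\ge\frac t{2D}\Big(\frac1t-\tau^2\Big)\ge\frac{\tau^2}n.$$
Two runs of Lemma 3 therefore find a sample with $|X|>\tau$ with probability at least $3/4$. They use at most $q/2$ queries and $D^{O(1)}$ samples.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ every sample satisfies $|X|=O(\sqrt{\log D/t})\,\|g_B\|_2$, where $B$ is its block. So with probability above $2/3$, the selected block has
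$$\|g_B\|_2=\Omega\big(\tau\sqrt{t/\log D}\big)=\Omega\Big(\frac q{\sqrt D\log^2D}\Big).$$
Read this block with the remaining queries and output $g_B/\|g_B\|_2$. ∎
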